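# The patterns of conditional independence represented by non-simplified regular vines

Claude

*Autonomous unpublished manuscript*

**Abstract**

Setting pair copulas of a regular vine to independence imposes a pattern of conditional independence. For m-saturated vines these patterns are known to be those of strongly chordal graphs. We characterize the patterns that arise when an arbitrary set of nodes is removed and the remaining conditional copulas are unrestricted. Every pattern has a canonical family of closed sets. A vine represents the pattern if and only if this family is totally balanced and the pattern is generated by a canonical list of statements on the closed sets. All representing vines are described.

For any finite list of statements on $n$ variables, a polynomial-time algorithm either excludes every vine or reduces the question to at most $\binom n2$ implications. For maximal ancestral graphs without undirected edges, including Bayesian networks, the whole question is decided in polynomial time. For arbitrary lists, with densities allowed to vanish, it is undecidable. We also determine when two incomplete vines define the same model, and recover a truncated model from correctly answered low-order independence tests under a faithfulness assumption.

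*Keywords:* Conditional independence; Totally balanced hypergraph; Regular vine copula; Markov equivalence

## 1. Introduction

To use a class of graphical models for a specified set of independence statements, one needs to know whether some member of the class expresses these statements, and how to find it. One also needs to know when two members give the same model. For undirected graphs and Bayesian networks the answers are classical (Pearl, 1988; Verma and Pearl, 1990, 1992).

A regular vine decomposes a density into margins and $\binom n2$ bivariate conditional copulas (Bedford and Cooke, 2001, 2002). Any of these copulas may be set to independence, which removes the corresponding node. Each removal imposes one conditional independence statement.

Kurowicka and Cooke (2006) introduced m-saturated vines (m-vines), in which a node may be removed only together with its ancestors. Kovács and Szántai (2011) and Hobæk Haff et al. (2016) related special chordal graphs to vines, and Müller and Czado (2018) gave conditions for a directed acyclic graph to correspond to a truncated vine. Zhu and Kurowicka (2022) proved that m-vines correspond exactly to strongly chordal graphs. Tran et al. (2024, 2026) developed the combinatorial side of this correspondence.

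Zhu and Kurowicka left open how a general specification of conditional independence can be represented by a vine with nodes removed. The m-vines are a small part of this problem. There are $2^{\Theta(n\log^2 n)}$ strongly chordal graphs (Spinrad, 1995), whereas a single vine structure already gives $2^{\binom n2}$ different patterns, by Lemma 3.1 below.

We solve this problem for vines without the simplifying assumption. The main result, Theorem 3.3, characterizes the representable patterns among all semigraphoids and describes every vine that represents them. The pattern need not come from a graph of any kind. For an undirected graph the theorem recovers the result of Zhu and Kurowicka, and shows that arbitrary removals give no further graphs.

Several tools come from earlier work.

- Our interactions extend the characteristic imsets of Studený et al. (2010) and the parametrizing sets of Hu and Evans (2020, 2023).
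- The closure built from them imitates the syntactic congruence of automata theory.
- Lemma 2.2 is in substance due to Lehel (1985).
- The auxiliary criterion in Theorem 3.6 is modeled on moralization (Lauritzen et al., 1990). Its proof uses parity distributions, as do Geiger and Pearl (1993).

Section 2 collects the background. Section 3 proves the main theorem and gives the construction algorithm. Section 4 applies them to graphical models, equivalence of vines and structure selection. Section 5 concludes, and two longer proofs are in the Appendix.

## 2. Background

Throughout, $N=\{1,\dots,n\}$. We often omit braces and commas in small sets.

### 2.1. Hypergraphs

**Definition 2.1** (*Totally balanced family*). A family of subsets of $N$ is totally balanced if there are no distinct elements $v_1,\dots,v_k$, $k\ge3$, and members $S_1,\dots,S_k$ with $S_i\cap\{v_1,\dots,v_k\}=\{v_i,v_{i+1}\}$ for all $i$ modulo $k$.

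An element is a **nest point** if the members containing it form a chain under inclusion. Every totally balanced family on a nonempty set has a nest point (Brouwer and Kolen, 1980). A graph is strongly chordal if and only if its maximal cliques form a totally balanced family (Farber, 1983).

### 2.2. Vines

#### 2.2.1. Complete vines

A regular vine $V$ on $N$ is a sequence of trees $\mathcal T_1,\dots,\mathcal T_n$. The nodes of $\mathcal T_1$ are the elements of $N$, and the nodes of $\mathcal T_{k+1}$ are the edges of $\mathcal T_k$. Two nodes of $\mathcal T_{k+1}$ may be adjacent only if they share a child.

The tree $\mathcal T_k$ has $n-k+1$ nodes, each with a constraint set of $k$ elements. For $k\ge2$ we write a node as $e=ij|D$, with conditioned set $\partial e=\{i,j\}$ and constraint set $U_e=D\cup\{i,j\}$. Its children have constraint sets $U_e\setminus i$ and $U_e\setminus j$.

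We call a set **convex** if it is empty or a constraint set. Each nonempty convex set carries a subvine.

**Lemma 2.1.** *For each $T\subseteq N$ with $|T|\ge2$ there is exactly one node $e=e(T)$ with $\partial e\subseteq T\subseteq U_e$. The set $h(T)=U_{e(T)}$ is the smallest convex set containing $T$.*

*Call the elements of $\partial e(T)$ the **ends** of $T$. Put $h(T)=T$ for $|T|\le1$, and let the element of a singleton be its end. Then:*

*(a) $v\in T$ is an end of $T$ if and only if $v\notin h(T\setminus v)$;*

*(b) if $v$ is an end of a convex set $U$, the convex subsets of $U$ containing $v$ form a chain, and $v$ is an end of each;*

*(c) every chain of convex sets extends to one with members of all sizes $0,\dots,n$.*

**Proof.** Start at any node whose constraint set contains $T$. While some conditioned element is outside $T$, move to the child omitting it. This stops at a node with $\partial e\subseteq T\subseteq U_e$. The number of such pairs $(e,T)$ is
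$$\sum_{k=2}^n(n-k+1)2^{k-2}=2^n-n-1,$$
which is the number of sets $T$. So the node is unique. Since the starting node was arbitrary, $h(T)$ is smallest.

(a) If $v$ is an end, $T\setminus v$ lies in the convex set $h(T)\setminus v$. Otherwise $T\setminus v$ contains both ends, and $h(T\setminus v)=h(T)$.

(b) By (a), $v$ is an end of every subset of $U$ containing it. If $|U|\ge2$, let $w$ be the other end. A proper convex subset containing $v$ omits $w$, so it lies in $U\setminus w$. Apply induction.

(c) A proper convex subset of a convex set $U$ omits an end $w$ of $U$, and so lies in the convex set $U\setminus w$. ∎

**Lemma 2.2.** *A family $\mathcal S$ is totally balanced if and only if all its members are convex in some regular vine. In that case any given nest point of $\mathcal S$ can be made an end of $N$, and the vine can be built in polynomial time.*

**Proof.** Suppose the members are convex and a configuration as in Definition 2.1 exists. Let $v_i$ be an end of $\{v_1,\dots,v_k\}$. By Lemma 2.1(b), the sets $h(v_{i-1}v_i)\subseteq S_{i-1}$ and $h(v_iv_{i+1})\subseteq S_i$ are nested. So $S_{i-1}$ or $S_i$ contains three of the $v_j$, a contradiction.

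Conversely, let $v$ be a nest point. The sets $S\setminus v$, $S\in\mathcal S$, are totally balanced, so by induction they are convex in a vine on $N\setminus v$. Those with $v\in S$ form a chain. Extend it to a chain of convex sets
$$\emptyset=P_0\subset P_1\subset\dots\subset P_{n-1}=N\setminus v.$$
For $k=1,\dots,n-1$, attach a new node $P_{k-1}\cup v$ to $P_k$ in $\mathcal T_k$. For $k\ge2$ these two nodes share the child $P_{k-1}$. The result is a regular vine with the required properties. ∎

#### 2.2.2. Incomplete vines

**Definition 2.2** (*Incomplete vine*). An incomplete vine $(V,R)$ is a regular vine $V$ with an arbitrary set $R$ of **retained** nodes of $\mathcal T_2,\dots,\mathcal T_n$. The other nodes of these trees are **removed**. It is an m-vine if no retained node has a removed descendant. It is $k$-truncated if $|U_e|\le k$ for all $e\in R$.

### 2.3. Vine distributions and patterns

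A **statement** $\langle A,B\mid C\rangle$, with $A,B,C\subseteq N$ disjoint, says that $X_A$ and $X_B$ are independent given $X_C$. Its **support** is $A\cup B\cup C$.

A **pattern** is a semigraphoid. This is a set of statements that contains those with $A$ or $B$ empty, is symmetric in $A$ and $B$, and obeys
$$\langle A,B\cup B'\mid C\rangle\iff\langle A,B\mid C\rangle\ \text{ and }\ \langle A,B'\mid B\cup C\rangle.\tag{1}$$

Unless stated otherwise, distributions have a Lebesgue density. For a list $L$ of statements, $[L]$ is the smallest pattern containing $L$. We write $I(L)$ for the statements **implied** by $L$, that is, valid in every distribution satisfying $L$. Then $I(L)$ is a pattern and $[L]\subseteq I(L)$.

Every density decomposes along $V$ into conditional copulas that may depend on the conditioning values. The copula of $ij|D$ is the independence copula for almost all these values exactly when $\langle i,j\mid D\rangle$ holds. So the **model** of $(V,R)$, with unrestricted conditional copulas on $R$, consists of the distributions satisfying
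$$L(V,R)=\{\langle i,j\mid D\rangle:\ ij|D\text{ is removed}\}.$$
We write $I(V,R)=I(L(V,R))$.

**Definition 2.3** (*Representation*). $(V,R)$ represents a pattern $I$ if $I(V,R)=I$. It represents a list $L$ if it represents $I(L)$. Equivalently, its model is exactly the set of distributions satisfying $L$.

## 3. Relationship between incomplete vines and patterns of independence

We first extract from a pattern the sets that must be convex in any vine representing it.

### 3.1. Interactions and closed sets

**Definition 3.1** (*Interaction*). The statement $\langle A,B\mid C\rangle$ **covers** a set $T$ if $T$ lies in its support and meets both $A$ and $B$. An **interaction** of $L$ is a set covered by no statement of $L$. We put $f_L(T)=1$ for interactions and $f_L(T)=0$ otherwise.

**Lemma 3.1.** *For every list, $f_L=f_{[L]}=f_{I(L)}$. A set $T$ with $|T|\ge2$ is an interaction of $L(V,R)$ if and only if $e(T)\in R$.*

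**Proof.** For $|T|\ge2$ consider the copula density
$$p_T(u)=1+\tfrac12\prod_{i\in T}(1-2u_i).\tag{2}$$
If a statement does not cover $T$, the margin on its support does not depend on $u_A$, or does not depend on $u_B$. So the statement holds. If it covers $T$, the margins on $A\cup C$ and $B\cup C$ are uniform while the margin on the support is not. So it fails.

Hence, for an interaction $T$ of $L$, the density $p_T$ satisfies $I(L)$, and no statement of $I(L)$ covers $T$. This proves the first claim. The second follows from Lemma 2.1. ∎

We write $f_{V,R}$ for $f_{L(V,R)}$.

**Definition 3.2** (*Closed set; canonical list*). Let $f$ be the indicator of the interactions of a list or pattern. Put
$$\operatorname{cl}(S)=\{x\in N:\ f(T\cup x)=f(T)\text{ for all }T\supseteq S\}.$$
A set $K$ is **closed** if $\operatorname{cl}(K)=K$. The **canonical list** $L_f$ consists of all statements that have closed support and cover no interaction.

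Clearly $S\subseteq\operatorname{cl}(S)$, and $\operatorname{cl}$ is monotone. Adding elements one at a time gives
$$f(T\cup Y)=f(T)\qquad\text{whenever }T\supseteq S\text{ and }Y\subseteq\operatorname{cl}(S).\tag{3}$$
The set $\operatorname{cl}(S)$ is closed. Indeed, for $x\in\operatorname{cl}(\operatorname{cl}(S))$ and $T\supseteq S$,
$$f(T\cup x)=f(T\cup\operatorname{cl}(S)\cup x)=f(T\cup\operatorname{cl}(S))=f(T).$$

As an example, take the cycle $1-2-3-4-5-6-1$ and two of its separations,
$$L=\{\langle1,3\mid24\rangle,\ \langle2,5\mid36\rangle\}.\tag{4}$$
No chordal supergraph of the cycle keeps both. The first makes $24$ a minimal separator, hence an edge, and this edge destroys the second.

Here $f(T)=0$ exactly when $13\subseteq T\subseteq1234$ or $25\subseteq T\subseteq2356$. The subsets of $23$ are closed. Any other $S\subseteq1234$ has closure $S\cup24$, and any other $S\subseteq2356$ has closure $S\cup36$. All remaining sets have closure $N$. So the closed sets are
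$$\emptyset,\ 2,\ 3,\ 23,\ 24,\ 36,\ 124,\ 234,\ 236,\ 356,\ 1234,\ 2356,\ N.$$
They are all convex in the D-vine with order $1,4,2,3,6,5$. Removing its nodes $13|24$ and $25|36$, and retaining their ancestors, represents (4).

**Lemma 3.2.** *Let $V$ be a regular vine. Then $f(h(T))=f(T)$ for all $T$ if and only if every closed set is convex in $V$.*

**Proof.** Suppose $f\circ h=f$. Let $K$ be closed and $x\in h(K)$. For $T\supseteq K$ we have $h(T\cup x)=h(T)$, so $f(T\cup x)=f(T)$. Hence $x\in K$, and $K$ is convex.

Conversely, if the closed sets are convex, then $T\subseteq h(T)\subseteq\operatorname{cl}(T)$, and (3) applies. ∎

### 3.2. Totally balanced closed sets and incomplete vines

**Theorem 3.3.** *Let $I$ be a pattern and $f=f_I$. Some incomplete vine represents $I$ if and only if*

*(a) the closed sets form a totally balanced family, and*

*(b) $I=[L_f]$.*

*In that case $(V,R)$ represents $I$ if and only if every closed set is convex in $V$ and $R=\{e:f(\partial e)=1\}$.*

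The proof rests on the fact that the pattern of an incomplete vine depends only on its interactions:
$$I(V,R)=[L_g],\qquad g=f_{V,R}.\tag{5}$$
This is proved in Section 3.3, without using Theorem 3.3.

**Proof.** *Necessity:* Let $I=I(V,R)$. By Lemma 3.1, $f=f_{V,R}$. Hence $f\circ h=f$ and $R=\{e:f(\partial e)=1\}$. By Lemma 3.2 the closed sets are convex, and by Lemma 2.2 they are totally balanced. Condition (b) is (5).

*Sufficiency:* By (a) and Lemma 2.2 there is a vine in which all closed sets are convex. Let $V$ be any such vine, and put $R=\{e:f(\partial e)=1\}$. For $|T|\ge2$ we have $h(T)=h(\partial e(T))$, so Lemma 3.2 gives $f(T)=f(\partial e(T))$. Thus $f_{V,R}=f$. By (5) and (b), $I(V,R)=[L_f]=I$. ∎

Neither condition can be dropped. Pairwise independence of three variables satisfies (b), but its closed sets $12,13,23$ violate (a). The pattern generated by $\langle1,2\mid3\rangle$ and $\langle1,2\mid\emptyset\rangle$ satisfies (a) but not (b), because it has the same interactions as $\langle1,2\mid3\rangle$ alone.

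### 3.3. The pattern of an incomplete vine

In this section $(V,R)$ is fixed and $f=f_{V,R}$. By Lemma 3.2, all closed sets are convex.

**Lemma 3.4.** *A statement $\langle A,B\mid C\rangle$ with convex support that covers no interaction belongs to $[L(V,R)]$.*

**Proof.** Passing to a subvine, we may assume that the support is $N$. We use induction on $n$, the case $n\le1$ being trivial.

Let $v$ be an end of $N$. By Lemma 2.1, the nodes above $v$ are $va_k|a_1\dots a_{k-1}$, $k=1,\dots,n-1$, for some ordering of $N\setminus v$. Let $r$ be the largest $k$ for which this node is retained, with $r=0$ if there is none. Put $Q=\{a_1,\dots,a_r\}$. Combining the removed nodes with $k>r$ by (1) gives
$$\langle v,\ N\setminus(Q\cup v)\mid Q\rangle\in[L(V,R)].\tag{6}$$

The set $Q\cup v$ is an interaction, so it misses $A$ or $B$, say $B$. Then (6) and (1) give $\langle v,B\mid(A\cup C)\setminus v\rangle$. Induction on the convex set $N\setminus v$ gives $\langle A\setminus v,B\mid C\setminus v\rangle$. Together these yield $\langle A\cup v,B\mid C\setminus v\rangle$. This is the claim if $v\in A$, and implies it by (1) if $v\in C$. ∎

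**Proposition 3.5.** $[L(V,R)]=[L_f]$.

**Proof.** Lemma 3.4 gives $L_f\subseteq[L(V,R)]$. For the converse, let $e=ab|D$ be removed and put $K=\operatorname{cl}(U_e)$. We extend $\langle a,b\mid D\rangle$ to a member of $L_f$ with support $K$.

Each $x\in K\setminus U_e$ is an end of $\{a,b,x\}$, by Lemma 2.1(a). So exactly one of $a\in h(xb)$ and $b\in h(xa)$ holds. Let $A$ consist of $a$ and the elements of the first kind. Let $B$ consist of $b$ and those of the second kind. Then $A,B,D$ partition $K$.

We claim that $U_e\subseteq h(xy)$ for all $x\in A$ and $y\in B$. If $x=a$ or $y=b$, the definitions give $a,b\in h(xy)$. Otherwise neither $a$ nor $b$ is an end of $\{a,b,x,y\}$, by Lemma 2.1(a). The ends are then $x$ and $y$, and again $a,b\in h(xy)$. Since $U_e=h(ab)$, the claim follows.

Let $T$ be covered by $\langle A,B\mid D\rangle$. By the claim and the convexity of $K$,
$$U_e\subseteq h(T)\subseteq K=\operatorname{cl}(U_e).$$
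By (3), $f(T)=f(h(T))=f(U_e)=0$. So $\langle A,B\mid D\rangle\in L_f$, and (1) gives $\langle a,b\mid D\rangle$. ∎

It remains to show that the removed nodes imply nothing beyond $[L(V,R)]$.

For $W\subseteq N$ let $R_W=\{e\in R:U_e\subseteq W\}$. Let $G_W$ be the graph on $W$ joining two elements when they lie in a common $U_e$ with $e\in R_W$. Call $v\in W$ a **leaf** of $W$ if the sets $U_e$, $e\in R_W$, that contain $v$ form a possibly empty chain, and $v$ is an end of each.

**Theorem 3.6.** *Let $\sigma=\langle A,B\mid C\rangle$ have support $M$. Starting from $W=N$, delete leaves of $W$ outside $M$, one at a time and in any order, until none remains. The following are equivalent:*

*(i) $C$ separates $A$ from $B$ in $G_W$;*

*(ii) $\sigma\in[L(V,R)]$;*

*(iii) $\sigma\in I(V,R)$.*

**Proof.** The implication (ii) ⇒ (iii) is clear.

(i) ⇒ (ii). We show that at every stage there is a vine $V_W$ on $W$ that has the members of $R_W$ as nodes and satisfies $L(V_W,R_W)\subseteq[L(V,R)]$. Initially $V_N=V$.

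Let $v$ be the next leaf deleted. Let $\mathcal S$ consist of the constraint sets of the nodes in $R_W$ and of their children. This family is convex in $V_W$, hence totally balanced. Its members containing $v$, if any, lie in the largest $U_e\ni v$ with $e\in R_W$, of which $v$ is an end. By Lemma 2.1(b), $v$ is a nest point.

Lemma 2.2 gives a vine $V'$ on $W$ in which the members of $\mathcal S$ are convex and $v$ is an end of $W$. By Lemma 2.1(a), each $e\in R_W$ is a node of $V'$ with the same conditioned set. So $(V',R_W)$ and $(V_W,R_W)$ have the same interactions. By Proposition 3.5 their lists generate the same pattern. We may therefore take for $V_{W\setminus v}$ the subvine of $V'$ on $W\setminus v$.

At the last stage, (i) lets us partition $W\setminus C$ into $A'\supseteq A$ and $B'\supseteq B$ with no edge of $G_W$ between them. Lemma 3.4, applied to $(V_W,R_W)$, gives $\langle A',B'\mid C\rangle$, and hence $\sigma$.

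(iii) ⇒ (i). Suppose that (i) fails. We construct a density in the model that violates $\sigma$.

Put $H=W\setminus M$. Consider the nodes of $R_W$ whose constraint sets are maximal under inclusion, and link two of them when they share an element of $H$. A shortest path from $A$ to $B$ avoiding $C$ has all inner vertices in $H$. So there is a connected component $E$ of linked nodes such that $\bigcup_{e\in E}U_e$ meets both $A$ and $B$.

Let $E_i=\{e\in E:i\in U_e\}$. If $v\in H$ is an end of a node in $E$, then
$$|E_v|\ge2.\tag{7}$$
Otherwise $v$ would lie in only one maximal node, and would be a leaf by Lemma 2.1(b).

Choose step functions $s_{e,i}:[0,1]\to\{\pm1\}$, $e\in E_i$, such that for uniform $u$ the vector $(s_{e,i}(u))_{e\in E_i}$ is

- uniform on all sign vectors if $i\in M$;
- uniform on the sign vectors with product $1$ if $i\in H$.

They can be taken constant on $q$ equal subintervals, for a suitable power $q$ of two. For $0<\theta<1$ put
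$$\chi_e(u)=\prod_{i\in U_e}s_{e,i}(u_i),\qquad p_\theta=\prod_{e\in E}(1+\theta\chi_e)=\sum_{S\subseteq E}\theta^{|S|}\prod_{e\in S}\chi_e.\tag{8}$$
Each term is a product of functions of single coordinates. In the term for $S$, the factor in $u_i$ equals $1$ if $S\cap E_i=\emptyset$, or if $i\in H$ and $E_i\subseteq S$. In every other case its integral is zero.

Let $S\neq\emptyset$, and let $v$ be an end of $\bigcup_{e\in S}U_e$ in $V$. By Lemma 2.1(b) and maximality, exactly one node of $S$ contains $v$, and $v$ is an end of that node. In view of (7), the factor in $u_v$ has integral zero. So, after integrating out the coordinates outside a convex set $U$, the term survives only if $U$ contains both ends, and hence every $U_e$ with $e\in S$. The margin on $U$ is therefore
$$\prod_{e\in E,\ U_e\subseteq U}(1+\theta\chi_e).\tag{9}$$

Taking $|U|\le1$ shows that $p_\theta$ is a positive copula density. If $U$ belongs to a removed node $ij|D$, no factor of (9) involves both $u_i$ and $u_j$. Thus $p_\theta$ satisfies $L(V,R)$.

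Finally, integrate out the coordinates outside $M$. Since $E$ is connected, only $S=\emptyset$ and $S=E$ survive. The margin is
$$1+\theta^{|E|}\prod_{i\in T}\psi_i(u_i),\qquad T=M\cap\bigcup_{e\in E}U_e,$$
where each $\psi_i$ is a sign function with integral zero. As $\sigma$ covers $T$, it fails by the argument used for (2). ∎

Proposition 3.5 and Theorem 3.6 prove (5), and complete the proof of Theorem 3.3.

### 3.4. Construction of an incomplete vine corresponding to a list

Definition 3.2 involves all subsets of $N$. For a representable pattern, sets of at most five elements suffice.

**Algorithm 1** Construction of an incomplete vine for a list $L$.

*Input:* a finite list $L$, with $f=f_L$.
*Output:* an incomplete vine, or "no vine".

1. For all $i\ne j$ compute
$$K_{ij}=\{x:\ f(\{i,j,s,t,x\})=f(\{i,j,s,t\})\text{ for all }s,t\in N\}.$$
2. Eliminate nest points as in Lemma 2.2 to build a vine $V$ in which all $K_{ij}$ are convex. If at some stage there is no nest point, return "no vine".
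3. Put $R=\{e:f(\partial e)=1\}$.
4. Use Theorem 3.6 to test whether $L\subseteq I(V,R)$. If so, return $(V,R)$. Otherwise return "no vine".

**Theorem 3.7.** *Algorithm 1 runs in time polynomial in $n$ and $|L|$. If it returns "no vine", no incomplete vine represents $L$. If it returns $(V,R)$, then $L$ is representable if and only if it implies the at most $\binom n2$ statements of $L(V,R)$, and in that case $(V,R)$ represents it.*

*Moreover, if $f$ is the indicator of any representable pattern, steps 1–3 return a vine representing that pattern.*

**Proof.** Each value of $f$ is found by one pass through $L$, so the running time is polynomial.

Let $f$ belong to a pattern represented by $(V_0,R_0)$, and take hulls and ends in $V_0$. Clearly $\operatorname{cl}(ij)\subseteq K_{ij}$. Conversely, let $x\in K_{ij}$, and let $T\supseteq\{i,j\}$ have ends $s,t$. Put $T'=\{i,j,s,t\}$. Then $h(T')=h(T)$ and $h(T'\cup x)=h(T\cup x)$, so
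$$f(T\cup x)=f(T'\cup x)=f(T')=f(T).$$
Hence $K_{ij}=\operatorname{cl}(ij)$.

A closed set $K$ with $|K|\ge2$ is convex. If $i,j$ are its ends, then $K=h(ij)\subseteq\operatorname{cl}(ij)\subseteq K$. So the $K_{ij}$ are exactly the closed sets with at least two elements. By Theorem 3.3, steps 2 and 3 produce a representing vine.

In particular, for a representable list the algorithm passes step 4 and returns a vine whose statements are implied by $L$. Conversely, if step 4 is passed and $L$ implies $L(V,R)$, the two lists have the same distributions. ∎

The remaining implications cannot be settled algorithmically in general.

**Theorem 3.8.** *With densities allowed to vanish, no algorithm decides whether an arbitrary finite list is represented by an incomplete vine.*

The proof is in Appendix A.1.

## 4. Applications of the characterization

### 4.1. Graphical models

**Corollary 4.1.** *The separation pattern of an undirected graph $G$ is represented by an incomplete vine if and only if $G$ is strongly chordal. Every representing vine is an m-vine.*

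**Proof.** The interactions are the cliques. The closure of a clique is the intersection of the maximal cliques containing it, and any other set has closure $N$.

The statements of $L_f$ with $A,B\ne\emptyset$ are therefore the separations with support $N$. These generate all separations, so (b) always holds. Intersections of convex sets are convex. Hence, by Lemma 2.2, (a) holds exactly when the maximal cliques are totally balanced. Finally, the constraint set of a retained node is a clique, so it has no removed descendant. ∎

Maximal ancestral graphs without undirected edges describe the independence patterns of Bayesian networks with or without hidden variables (Richardson and Spirtes, 2002).

**Theorem 4.2.** *For a maximal ancestral graph without undirected edges, one can decide in polynomial time whether an incomplete vine represents its m-separation pattern, and construct such a vine if it exists.*

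The proof is in Appendix A.2.

These constructions also serve simplified vines. Suppose that $(V,R)$ represents the pattern of a nonsingular Gaussian vector. Its copula is a simplified vine copula on $(V,R)$. So the statements valid in all simplified copulas on $(V,R)$ form exactly the same pattern.

### 4.2. Equivalence of incomplete vines

**Theorem 4.3.** *Two incomplete vines on $N$ have the same model if and only if they have the same interactions of size at most four. Size three does not suffice.*

**Proof.** By Lemma 3.1 and (5), the models agree exactly when the indicators $f_1,f_2$ agree. Given $T$, let $T'$ consist of its ends in the two vines. Then $|T'|\le4$, and $f_1(T)=f_1(T')$, $f_2(T)=f_2(T')$. This proves the criterion.

For the last claim, remove $23$, $13|2$ and $24|3$ from the D-vine with order $1,2,3,4$. The covered sets are $13,23,24,123,234$. Next remove $24$, $13$ and $23|14$ from the D-vine with order $2,4,1,3$. The covered sets are the same five and $1234$. ∎

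### 4.3. Selecting the vine from independence tests

Call a distribution $P$ in the model of $(V_0,R_0)$ **interaction-faithful** if no statement valid in $P$ covers an interaction of $(V_0,R_0)$.

**Theorem 4.4.** *Let $P$ be interaction-faithful to an unknown $k$-truncated incomplete vine $(V_0,R_0)$. Let $L$ consist of the statements $\langle i,j\mid C\rangle$ that hold in $P$ and involve at most $k+4$ variables. Then steps 1–3 of Algorithm 1 return an incomplete vine with the same model as $(V_0,R_0)$.*

*Among all incomplete vines whose model contains $P$, it has both the fewest retained nodes and the lowest truncation level.*

**Proof.** Write $f_0=f_{V_0,R_0}$. By Theorem 3.7, the first claim follows if $f_L=f_0$ on sets of size at most five. If $f_0(T)=1$, then $f_L(T)=1$ by assumption.

Let $f_0(T)=0$, and let $i,j$ be the ends of $T$. Apply (6) to the subvine on $h(T)$ with $v=i$. Here $|Q|\le k-1$, and $j\notin Q$ because $e(T)$ is removed. So $P$ satisfies
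$$\langle i,j\mid(Q\cup T)\setminus\{i,j\}\rangle.$$
This statement covers $T$ and involves at most $k+4$ variables.

If the model of $(V',R')$ contains $P$, then $f_{V',R'}\ge f_0$ by assumption. The number of retained nodes is the number of interactions of size two. The truncation level is the largest size of an interaction. Both are therefore minimal for $f_0$. ∎

For fixed $k$, the list $L$ is determined by $O(n^{k+4})$ tests.

The assumption is generic in the following family, by the polynomial argument of Meek (1995). Give each retained node $e=ij|D$ the conditional copula density
$$1+(1-2u)(1-2v)\sum_{S\subseteq D}\theta_{e,S}\prod_{d\in S}(1-2u_d),\qquad \sum_S|\theta_{e,S}|<1.$$
The joint copula density is polynomial in the coordinates and parameters. So each statement holds on the zero set of finitely many polynomials in the parameters. The family contains (2) for every interaction $T$ with $|T|\ge2$. Hence a statement covering an interaction holds only on a null set of parameters.

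## 5. Conclusion

We determined which patterns of conditional independence are represented by a non-simplified regular vine with nodes removed, and found all vines representing them. The closed sets take the place of the maximal cliques in the strongly chordal case.

The results have the following limits.

- The simplifying assumption can create further independence. Removing $12$ and $23$ from the D-vine $1,2,3$ makes $X_2$ independent of $(X_1,X_3)$ in the simplified model, but not in general. We do not characterize all patterns of simplified vines.
- Theorem 3.8 uses densities with zeros. We do not know whether representability of lists is decidable for strictly positive densities.
- Theorem 4.4 assumes correct test outcomes, and we give no finite-sample analysis.
- For a pattern that is not representable, we do not find a best approximating vine.

## Appendix A

### A.1. Proof of Theorem 3.8

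A matroid with rank function $r$ is *entropic* if there are discrete random variables $Y_e$ and $\lambda>0$ with $r(S)=\lambda H(Y_S)$ for all $S$, where $H$ is Shannon entropy. This property is undecidable (Kühne and Yashfe, 2022, Theorem 1.2). Those authors deduced the undecidability of conditional independence implication, also proved by Li (2023). We reduce from the same matroid problem.

Loops and parallel copies may be deleted, and a matroid without circuits is entropic. So assume that the matroid is simple and has a circuit. For each pair $e\ne e'$ add a new element $z$. Declare $\{e,e',z\}$ a circuit and its pairs independent sets. Let $E^+$ be the enlarged ground set.

Call discrete variables $(Y_e)_{e\in E^+}$ a *solution* if they are independent on every original or declared independent set, and on every original or declared circuit each is a function of the others.

**Nonconstant solutions exist exactly for entropic matroids.** We use the uniformity argument of Matúš (1999). On a circuit $Z$, any value $y$ of positive probability satisfies
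$$P(Y_Z=y)=\prod_{c\in Z\setminus e}P(Y_c=y_c)\qquad\text{for every }e\in Z.$$
So $P(Y_e=y_e)$ is the same for all $e\in Z$. Since $|Z|\ge3$, any two of the variables are independent, and every pair of their values occurs. Hence they are uniform on finite sets of equal size.

Because of the added triples, all variables of a solution are uniform on a common number $q$ of values. If $q>1$, then $H(Y_S)=r(S)\log q$ on the original ground set, and the matroid is entropic.

Conversely, in an entropic representation the elements lying on circuits are uniform on $q=\exp(1/\lambda)>1$ values. Replace the other elements by fresh independent uniform variables on $q$ values. Label all values by $\mathbb Z_q$ and put $Y_z=Y_e+Y_{e'}$. This is a nonconstant solution.

**The list.** Let $N$ contain three copies $e_1,e_2,e_3$ of each $e\in E^+$. Write $S_1$ for the first copies of the elements of $S$. Let $L$ consist of

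1. $\langle e_s,N\setminus\{e_s,e_t\}\mid e_t\rangle$ for all $e$ and $s\ne t$;
2. $\langle e_1,(S\setminus e)_1\mid\emptyset\rangle$ for independent sets $S$ and $e\in S$;
3. $\langle e_1,e_2\mid(Z\setminus e)_1\rangle$ for circuits $Z$ and $e\in Z$.

A set containing $e_s$ and another element $x$ is covered by a statement of type 1 with $e_t\ne x$. By Lemma 3.1, a representing vine must have $R=\emptyset$. So $L$ is representable exactly when it implies mutual independence.

Given a solution with values in $\{0,\dots,q-1\}$ and $q>1$, put $X_{e_s}=(Y_e+\xi_{e,s})/q$, with independent uniform $\xi_{e,s}$. This vector has a density, satisfies $L$, and has dependent coordinates.

**Every distribution satisfying $L$ yields a solution.** This is the double Markovity argument (Csiszár and Körner, 2011). Let $X$ satisfy $L$, and complete all $\sigma$-fields.

By type 1, an event determined by each of two copies of $e$ is conditionally independent of itself given the third. So the third determines it too. The three pairwise intersections of the fields $\sigma(X_{e_s})$ therefore coincide. Let $Y_e$ be a real variable generating this common field up to null sets.

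The law of $(X_{e_1},X_{e_2})$ is absolutely continuous with respect to the product of its margins. The same then holds for $(Y_e,Y_e)$, which forces $Y_e$ to be discrete.

By type 1, the conditional expectation of a bounded function of $X_{e_s}$ given all other coordinates is determined by each of the two other copies. Hence
$$X_{e_s}\text{ is independent of all other coordinates given }Y_e.\tag{10}$$

Type 2 gives the independence required of a solution. By type 3, $Y_e$ is conditionally independent of itself given $X_{(Z\setminus e)_1}$, so it is a function of these variables.

We can replace each $X_{c_1}$ in this function by $Y_c$, one at a time. Indeed, let $Y_e$ be a function of $(X_{c_1},\Xi)$, where $Y_e$ and $\Xi$ are determined by the coordinates other than $c_1$. By (10),
$$P(Y_e=y\mid Y_c,\Xi)=P(Y_e=y\mid X_{c_1},\Xi)\in\{0,1\}.$$
Thus $(Y_e)$ is a solution.

If the matroid is not entropic, all $Y_e$ are constant, and (10) gives mutual independence. So $L$ is representable if and only if the matroid is not entropic. ∎

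### A.2. Proof of Theorem 4.2

Let $I$ be the m-separation pattern, whose statements can be tested in polynomial time. We use two known facts.

- The nonempty interactions of $I$ are the sets $H\cup S$, where $H$ is a head of the graph and $S$ is a subset of its tail (Hu and Evans, 2020; 2023, Proposition 3.6). In particular, $f_I$ can be evaluated on sets of size at most five in polynomial time.
- The positive distributions on $\{1,\dots,q\}^n$ satisfying $I$ form a smooth manifold of dimension
$$d=\sum_H(q-1)^{|H|}q^{|\operatorname{tail}(H)|}=\sum_{T\ne\emptyset,\ f_I(T)=1}(q-1)^{|T|}$$
(Evans and Richardson, 2013, 2014).

Run steps 1–3 of Algorithm 1 with $f=f_I$. Accept if they produce $(V,R)$ such that

(i) $L(V,R)\subseteq I$, and

(ii) $f_{V,R}=f_I$ on sets of size at most four.

This takes polynomial time. By Theorem 3.7, every representable pattern is accepted.

Suppose that $I$ is accepted. By (i) and Theorem 3.6, $I(V,R)\subseteq I$, so $f_I\le f_{V,R}$. Suppose an interaction $T$ of the vine were covered by some $\langle A,B\mid C\rangle\in I$. Take the ends of $T$, an element of $T\cap A$ and an element of $T\cap B$. They form an interaction of the vine that is still covered, contrary to (ii). Hence $f_I=f_{V,R}$.

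Now suppose $\sigma\in I\setminus I(V,R)$. The densities (8) define positive tables $p_\theta$ on $\{1,\dots,q\}^n$. They satisfy $L(V,R)$, violate $\sigma$, and tend to the uniform table as $\theta\to0$.

Write a general table as $q^{-n}(1+\sum_{T\ne\emptyset}g_T)$, where $g_T$ depends only on the coordinates in $T$ and sums to zero in each of them. The component $g_T$ ranges over a space of dimension $(q-1)^{|T|}$. Put $m_S=1+\sum_{\emptyset\ne T\subseteq S}g_T$. The statement $\langle A,B\mid C\rangle$ is the system
$$m_{A\cup B\cup C}\,m_C-m_{A\cup C}\,m_{B\cup C}=0.$$
Its linear part at the uniform table is the sum of the $g_T$ over the covered sets $T$. So the differentials of the equations of $L(V,R)$ have a common kernel of dimension $d$.

Select a maximal set of these equations with independent differentials. By the implicit function theorem, near the uniform table they define a $d$-dimensional manifold, which contains all nearby tables satisfying $L(V,R)$. By (i), it contains the nearby part of the $d$-dimensional manifold of tables satisfying $I$. The two manifolds therefore coincide near the uniform table.

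Hence $p_\theta$ satisfies $\sigma$ for small $\theta$, a contradiction. Thus $I=I(V,R)$. ∎

## References

Bedford, T., Cooke, R., 2001. Probability density decomposition for conditionally dependent random variables modeled by vines. Ann. Math. Artif. Intell. 32, 245–268.

Bedford, T., Cooke, R., 2002. Vines – a new graphical model for dependent random variables. Ann. Stat. 30, 1031–1068.

Brouwer, A.E., Kolen, A.W.J., 1980. A super-balanced hypergraph has a nest point. Report, Mathematisch Centrum, Amsterdam.

Csiszár, I., Körner, J., 2011. Information Theory: Coding Theorems for Discrete Memoryless Systems, 2nd ed. Cambridge University Press.

Evans, R.J., Richardson, T.S., 2013. Marginal log-linear parameters for graphical Markov models. J. R. Stat. Soc. B 75, 743–768.

Evans, R.J., Richardson, T.S., 2014. Markovian acyclic directed mixed graphs for discrete data. Ann. Stat. 42, 1452–1482.

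Farber, M., 1983. Characterizations of strongly chordal graphs. Discrete Math. 43, 173–189.

Geiger, D., Pearl, J., 1993. Logical and algorithmic properties of conditional independence and graphical models. Ann. Stat. 21, 2001–2021.

Hobæk Haff, I., Aas, K., Frigessi, A., Lacal, V., 2016. Structure learning in Bayesian networks using regular vines. Comput. Stat. Data Anal. 101, 186–208.

Hu, Z., Evans, R.J., 2020. Faster algorithms for Markov equivalence. In: Proc. 36th Conference on Uncertainty in Artificial Intelligence.

Hu, Z., Evans, R.J., 2023. Towards standard imsets for maximal ancestral graphs. arXiv:2208.10436.

Kovács, E., Szántai, T., 2011. Vine copulas as a mean for the construction of high dimensional probability distribution associated to a Markov network. arXiv:1105.1697.

Kühne, L., Yashfe, G., 2022. On entropic and almost multilinear representability of matroids. arXiv:2206.03465.

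Kurowicka, D., Cooke, R., 2006. Completion problem with partial correlation vines. Linear Algebra Appl. 418, 188–200.

Lauritzen, S.L., Dawid, A.P., Larsen, B.N., Leimer, H.-G., 1990. Independence properties of directed Markov fields. Networks 20, 491–505.

Lehel, J., 1985. A characterization of totally balanced hypergraphs. Discrete Math. 57, 59–65.

Li, C.T., 2023. Undecidability of network coding, conditional information inequalities, and conditional independence implication. IEEE Trans. Inf. Theory 69, 3493–3510.

Matúš, F., 1999. Matroid representations by partitions. Discrete Math. 203, 169–194.

Meek, C., 1995. Strong completeness and faithfulness in Bayesian networks. In: Proc. 11th Conference on Uncertainty in Artificial Intelligence.

Müller, D., Czado, C., 2018. Representing sparse Gaussian DAGs as sparse R-vines allowing for non-Gaussian dependence. J. Comput. Graph. Stat. 27, 334–344.

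Pearl, J., 1988. Probabilistic Reasoning in Intelligent Systems. Morgan Kaufmann.

Richardson, T., Spirtes, P., 2002. Ancestral graph Markov models. Ann. Stat. 30, 962–1030.

Spinrad, J.P., 1995. Nonredundant 1's in Γ-free matrices. SIAM J. Discrete Math. 8, 251–257.

Studený, M., Hemmecke, R., Lindner, S., 2010. Characteristic imset: a simple algebraic representative of a Bayesian network structure. In: Proc. 5th European Workshop on Probabilistic Graphical Models.

Tran, H.M., Tran, T.N., Tsujie, S., 2024. Vines and MAT-labeled graphs. Forum Math. Sigma 12.

Tran, H.M., Tran, T.N., Tsujie, S., 2026. An axiomatic framework from splitting and merging in MAT-labeled graphs, vines, and single-peaked domains. arXiv:2605.20629.

Verma, T., Pearl, J., 1990. Equivalence and synthesis of causal models. In: Proc. 6th Conference on Uncertainty in Artificial Intelligence.

Verma, T., Pearl, J., 1992. An algorithm for deciding if a set of observed independencies has a causal explanation. In: Proc. 8th Conference on Uncertainty in Artificial Intelligence.

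Zhu, K., Kurowicka, D., 2022. Regular vines with strongly chordal pattern of (conditional) independence. Comput. Stat. Data Anal. 172, 107461.
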